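# TWO-SIDED ERROR BOUNDS FOR THE DEFLATED BLOCK CONJUGATE GRADIENT ALGORITHM WITH MANY RANDOM SIGN OR GAUSSIAN RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deflated block preconditioned conjugate gradient algorithm in exact arithmetic, with $s$ independent random sign or Gaussian right-hand sides. With high probability, the error of each system at step $j$ is described by a single-vector least squares problem in a deterministic metric, obtained from a matrix fixed-point iteration. The upper and lower bounds differ only by factors $1\pm\eta$ in the constant and in the block size. They require $s$ to exceed $\min\{j,\chi\}$ by a factor that is polynomial in $1/\eta$ and polylogarithmic in the problem size. Here $\chi$ measures the correlation that preconditioning and deflation introduce among the spectral components of the residual. At the price of a logarithmic factor in the block size, the upper bound holds with constant $2$ for all $j$ and $\chi$. We deduce gap-free bounds in which any number of extreme eigenvalues at one end of the spectrum are discarded, in groups of the effective block size.

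**Key words.** Block conjugate gradient, deflation, preconditioning, Rademacher vectors, deterministic equivalent, matrix concentration

**AMS subject classifications.** 65F10, 60B20

**1. Introduction.** Stochastic trace estimation leads to symmetric positive definite systems $AX=B$ in which the $s$ columns of $B$ are independent random sign (Rademacher) vectors. For such systems in Gaussian process estimation, Chen [6] combined O'Leary's block conjugate gradient (CG) algorithm [16] with a preconditioner and with deflation [17] by a subspace of dimension $t$.

Let $0=\lambda_1=\dots=\lambda_t<\lambda_{t+1}\le\dots\le\lambda_n$ be the eigenvalues of the deflated and preconditioned matrix. The main theorem of that paper [6, Theorem 3.2] states that the error of the $i$th system satisfies

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A\le c\min_{p\in\mathbb P_j,\ p(0)=1}\ \max_{k\ge t+s}|p(\lambda_k)|\cdot\|\mathbf x_0^{(i)}-\mathbf x_*^{(i)}\|_A, \tag{1.1}$$

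where $\mathbb P_j$ denotes the real polynomials of degree at most $j$. This bound credits the block with removing $s-1$ eigenvalues however long the iteration runs, although the search space can have dimension $js$. It has no matching lower bound. Moreover, $c$ is not estimated. The matrices that define it in [6, (3.8)] contain the polynomial $p$, so that as defined there it varies with $j$.

Later work has gone beyond the first $s-1$ eigenvalues. Schaerer, Szyld, and Torres [18] study a posteriori bounds for superlinear convergence. Chen, Huber, Lin, and Zaid [8, Theorem 4.3] show that a Gaussian block removes the $r$ largest eigenvalues from the rate after $O((r/s)\log(1/\mathrm{gap})+\log n)$ steps. Their proof builds on estimates for random Krylov matrices [14, 7]. For eigenvalue problems, Kressner and Shao [12] recently found the optimal gap exponent in such estimates, with a prefactor exponential in the number of wanted eigenvalues. These probabilistic results are upper bounds, and they rely on the independence of the components of a standard Gaussian block in the eigenvector basis. That independence generally fails for random signs. After preconditioning and deflation, it also fails for Gaussian vectors.

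More precise descriptions are known in neighboring settings. Beckermann and Kuijlaars [4] describe the asymptotic exponent of single-vector CG through a constrained energy problem. Dereziński *et al.* [9] approximate the mean residual projection of a sub-Gaussian sketch through a self-consistent equation. The case $j=1$ of our equation (2.5) is their equation.

In this paper we define a deterministic quantity $\mathcal E_j(\beta)$ for each real block size $\beta>0$. For $0<\eta,\delta\le1/2$ and Rademacher or Gaussian right-hand sides, we prove that with probability at least $1-\delta$,

$$(1-\eta)^2\,\mathcal E_j\big((1+\eta)s\big)\ \le\ \frac1s\sum_{i=1}^s\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A^2\ \le\ (1+\eta)^2\,\mathcal E_j\big((1-\eta)s\big)$$

at all steps $j$ for which $s\ge c_0\eta^{-18}\min\{j,\chi\}\log^4(ns/(\eta\delta))$. The parameter $\chi$ is defined in (2.3), and $c_0$ is an absolute constant. A corresponding statement holds for each system separately (Theorem 3.3). These are relative bounds, valid however small the error has become, and no factor involving the dimension, the condition number, or a gap separates their two sides. For the remaining steps we prove an upper bound with a logarithmic loss in the block size (Theorem 3.4). Both results lead to bounds of the form (1.1) with explicit constants and arbitrarily many discarded eigenvalues (Theorem 3.5). Unlike (1.1), they require random right-hand sides and a sufficiently large block.

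The main probabilistic tool is the spectral inclusion theorem of Bandeira, Boedihardjo, and van Handel [2] and Brailovskaya and van Handel [5]. It has an additive error, so it gives no useful information about an ill-conditioned Krylov matrix directly. We therefore first rescale the rows and the polynomial basis. The rescaling is an instance of operator scaling [10] and of the matrix Dyson equation [11], and it is the subject of the next section.

**2. Right-hand sides and the effective metric.** Let $A,M\in\mathbb R^{n\times n}$ be symmetric positive definite, with $M$ the preconditioner, and let the deflation matrix $W\in\mathbb R^{n\times t}$ have rank $t<n$. Put $N=n-t$ and

$$C=A-AW(W^TAW)^{-1}W^TA,\qquad M^{1/2}CM^{1/2}=Q\Lambda Q^T,$$

where $Q$ has $N$ orthonormal columns and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_N)$ with $\mu_k=\lambda_{t+k}$.

The algorithm corrects an initial guess $X_{-1}$ to $X_0$, whose residual is $R_0=CA^{-1}(B-AX_{-1})$. By [6, Theorem 3.1], $X_j$ minimizes the $A$-norm error of every column over

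$$X_0+A^{-1}C\,\text{block-span}\{MR_0,\dots,(MC)^{j-1}MR_0\}.$$

We take this property as the definition of $X_j$, so that it also makes sense when the recurrences break down. Throughout we assume that

$$B-AX_{-1}=B_0\,[\boldsymbol\xi_1,\dots,\boldsymbol\xi_s], \tag{2.1}$$

where $B_0$ is deterministic with rank $n$, and the entries of the $\boldsymbol\xi_i$ are independent and either all Rademacher or all standard normal. The random right-hand sides of [6], with a zero initial guess, correspond to $B_0=I$.

Define

$$F=\Lambda Q^TM^{-1/2}A^{-1}B_0,\qquad \Sigma=FF^T\succ0,\qquad \mathbf g^{(i)}=F\boldsymbol\xi_i .$$

The $i$th column of $M^{1/2}R_0$ is then $Q\mathbf g^{(i)}$. The identity $CA^{-1}C=C$ gives $Q^TM^{-1/2}A^{-1}M^{-1/2}Q=\Lambda^{-1}$. With $\mathbb F_j=\{f\in\mathbb P_j:f(0)=0\}$ and $\|\mathbf z\|_V^2=\mathbf z^TV\mathbf z$, it follows that

$$\varepsilon_j^{(i)}:=\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A^2=\min_{h_1,\dots,h_s\in\mathbb F_j}\Big\|\mathbf g^{(i)}-\sum_{a=1}^sh_a(\Lambda)\mathbf g^{(a)}\Big\|_{\Lambda^{-1}}^2 . \tag{2.2}$$

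This vanishes once $j$ reaches the number of distinct $\mu_k$, and we let $j$ range from $1$ to that number. We fix a positive diagonal matrix $\Delta$ and a number $\chi\ge1$ such that

$$\Delta\preceq\Sigma\preceq\chi\Delta . \tag{2.3}$$

One may always take $\chi$ to be the condition number of $\Sigma$. If $\Sigma$ is diagonal, one may take $\chi=1$.

For $V\succeq0$ and polynomials $f,h$, let

$$\langle f,h\rangle_V=\operatorname{tr}\big[Vf(\Lambda)\Sigma h(\Lambda)\big].$$

When this form is definite on $\mathbb F_j$, as it is for $V\succ0$, choose an orthonormal basis $f_1,\dots,f_j$ of $\mathbb F_j$ and put

$$\Psi(V)=\sum_{l=1}^jf_l(\Lambda)\Sigma f_l(\Lambda).$$

The sum does not depend on the choice of basis. For $\beta>0$ consider the iteration

$$V^{(0)}=\Lambda^{-1},\qquad V^{(m+1)}=\big(\Lambda+\beta\Psi(V^{(m)})\big)^{-1}. \tag{2.4}$$

**LEMMA 2.1.** *The matrices $V^{(m)}$ decrease to a limit $V\succeq0$. Either $V\succ0$ and*

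$$V^{-1}=\Lambda+\beta\Psi(V), \tag{2.5}$$

*or $Vp(\Lambda)=0$ for some $p\in\mathbb P_j$ with $p(0)=1$.*

*Proof.* If $0\prec V'\preceq V''$, choose a basis of $\mathbb F_j$ that is orthonormal for $V''$ and orthogonal for $V'$. Its elements have norm at most $1$ for $V'$, so $\Psi(V')\succeq\Psi(V'')$. Thus the map in (2.4) preserves order. Since $V^{(1)}\preceq V^{(0)}$, the sequence decreases.

If $\langle\cdot,\cdot\rangle_V$ is definite on $\mathbb F_j$, then $\Psi$ is continuous at $V$, and (2.5) follows. Otherwise $V^{1/2}f(\Lambda)F=0$ for some nonzero $f\in\mathbb F_j$. Since $F$ has full row rank, $Vf(\Lambda)=0$. Dividing $f$ by its term of lowest degree gives $p$. $\square$

We call $V=V(j,\beta)$ the *effective metric*, and define

$$\varphi_j(\mathbf g;\beta)=\min_{p\in\mathbb P_j,\ p(0)=1}\|p(\Lambda)\mathbf g\|_V^2,\qquad \mathcal E_j(\beta)=\min_{p\in\mathbb P_j,\ p(0)=1}\langle p,p\rangle_V . \tag{2.6}$$

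Both vanish in the second case of Lemma 2.1, and $\mathbb E\,\varphi_j(\mathbf g^{(i)};\beta)\le\mathcal E_j(\beta)$. We also write $\mathcal E_0=\operatorname{tr}(\Lambda^{-1}\Sigma)$, which equals $\mathbb E\|\mathbf x_0^{(i)}-\mathbf x_*^{(i)}\|_A^2$.

The definitions are easiest to read when $\Sigma$, and hence $V$, is diagonal. Then $\varphi_j$ is the squared error of $j$ steps of ordinary CG for $\Lambda$, after the $k$th component of the right-hand side has been multiplied by $(\mu_kV_{kk})^{1/2}\le1$. Multiplying (2.5) by $V$ and taking the trace gives

$$\sum_{k=1}^N(1-\mu_kV_{kk})=\beta j .$$

The block thus deflates a total of $\beta j$ eigenvalues, and (2.5) determines how this total is distributed, in fractions, over the spectrum.

**3. Convergence.** We first rewrite (2.2) in the effective metric. We then analyze the resulting random least squares problem and derive the error bounds.

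**3.1. Scaling.** Call a matrix $V$ and a basis $f_1,\dots,f_j$ of $\mathbb F_j$ *admissible* for $\beta$ if

$$V^{-1}=\Lambda+\beta\sum_lf_l(\Lambda)\Sigma f_l(\Lambda)\qquad\text{and}\qquad\Gamma:=\big[\langle f_l,f_{l'}\rangle_V\big]\preceq I .$$

The iterate $V^{(m+1)}$ is admissible with a basis that is orthonormal for $V^{(m)}$. A solution of (2.5) is admissible with $\Gamma=I$. For an admissible pair put

$$T_l=V^{1/2}f_l(\Lambda)F,\qquad Y_a=[T_1\boldsymbol\xi_a,\dots,T_j\boldsymbol\xi_a],\qquad S=\sum_lT_lT_l^T .$$

Then

$$\mathbb E\,Y_aY_a^T=S,\qquad\mathbb E\,Y_a^TY_a=\Gamma,\qquad D:=V^{1/2}\Lambda V^{1/2}=I-\beta S\succ0 . \tag{3.1}$$

In particular $S\prec I/\beta$. For any $p\in\mathbb P_j$ with $p(0)=1$, formula (2.2) becomes

$$\varepsilon_j^{(i)}=\min_{\mathbf c_1,\dots,\mathbf c_s\in\mathbb R^j}\Big\|\mathbf r-\sum_aY_a\mathbf c_a\Big\|_{D^{-1}}^2,\qquad\mathbf r=V^{1/2}p(\Lambda)\mathbf g^{(i)} . \tag{3.2}$$

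With $v_k=\Delta_{kk}V_{kk}$, condition (2.3) gives, for every polynomial $f$,

$$\sum_kv_kf(\mu_k)^2\le\langle f,f\rangle_V\le\chi\sum_kv_kf(\mu_k)^2 . \tag{3.3}$$

For a centered random matrix $Y$ let $\nu(Y)=\max_{\|Z\|_F=1}\mathbb E(\operatorname{tr}Z^TY)^2$. Placing independent copies of $Y$ side by side does not change $\nu$.

**LEMMA 3.1.** *For an admissible pair, $\nu(Y_a)\le\min\{j,\chi\}/\beta$.*

*Proof.* If $Z$ has columns $\mathbf z_l$, then $\mathbb E(\operatorname{tr}Z^TY_a)^2=\|\sum_lT_l^T\mathbf z_l\|^2$. Hence $\nu(Y_a)=\|\sum_lT_l^TT_l\|$. Since $\|T_l\|^2\le\|S\|\le1/\beta$, this is at most $j/\beta$.

Next let $\Phi=\sum_lf_l(\Lambda)^2$, a positive diagonal matrix. Admissibility and (2.3) give $V\preceq(\beta\Delta\Phi)^{-1}$, and so $\sum_lf_l(\Lambda)Vf_l(\Lambda)\preceq(\beta\Delta)^{-1}$. Therefore

$$\sum_lT_l^TT_l\preceq\beta^{-1}F^T\Delta^{-1}F\preceq(\chi/\beta)I.\qquad\square$$

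**3.2. Probabilistic tools.** In this subsection and the next, the $\xi_\alpha$ are finitely many independent variables, all Rademacher or all standard normal. We use three published results.

*Spectral inclusion.* Let $H=H_0+\sum_\alpha\xi_\alpha H_\alpha$, with real symmetric coefficients of order $d\ge2$. Let $L_\alpha$ be the creation operators on the full Fock space, which satisfy $L_\alpha^*L_{\alpha'}=\delta_{\alpha\alpha'}1$. The free model of $H$ is

$$H^{\rm free}=H_0\otimes1+\sum_\alpha H_\alpha\otimes(L_\alpha+L_\alpha^*).$$

Put $\sigma^2=\|\sum_\alpha H_\alpha^2\|$, $v^2=\nu(H-H_0)$, and $R=\max_\alpha\|H_\alpha\|$. For $u\ge0$, with probability at least $1-2de^{-u}$, every eigenvalue of $H$ lies within distance

$$c\big\{(v\sigma)^{1/2}(\log d)^{3/4}+vu^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big\}$$

of the spectrum of $H^{\rm free}$, where $c$ is absolute. See [2, §2] for normal variables and [5, §2.3] for bounded ones; we have bounded their parameter $\sigma_*$ by $v$. Since $R\le v$, the distance is at most

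$$4c\,(v^2u^4)^{1/6}\qquad\text{if }\ \sigma\le1,\quad u\ge\max\{1,\log d\},\quad v^2u^4\le1 . \tag{3.4}$$

*Hypercontractivity.* A polynomial $z$ of degree at most $k$ in the $\xi_\alpha$ satisfies $\|z\|_{L^u}\le(u-1)^{k/2}\|z\|_{L^2}$ for $u\ge2$ [15, Chapters 9 and 11]. By the inequalities of Minkowski and Markov, a vector $\mathbf z$ of such polynomials satisfies

$$\Pr\big(\|\mathbf z\|^2>e^2u^k\,\mathbb E\|\mathbf z\|^2\big)\le e^{-u}. \tag{3.5}$$

We use this together with the elementary bound $\operatorname{Var}(\boldsymbol\xi^TZ\boldsymbol\xi)\le2\|Z\|_F^2$.

*Matrix Laplace transform.* Independent random symmetric matrices $Z_a$ satisfy, for $\theta>0$ [19, Theorem 3.6],

$$\Pr\Big(\lambda_{\max}\Big(\sum_aZ_a\Big)\ge x\Big)\le e^{-\theta x}\operatorname{tr}\exp\Big(\sum_a\log\mathbb E\,e^{\theta Z_a}\Big). \tag{3.6}$$

**3.3. A random least squares problem.** The next lemma supplies both sides of the main theorem. The factorization in its proof is of the kind used by Lehner [13]. Applying spectral inclusion to deterministic modifications of a matrix is in the spirit of the analysis of spiked models in [3].

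**LEMMA 3.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $Y=\sum_\alpha\xi_\alpha K_\alpha$ be $N\times N'$, with $S_1=\mathbb E\,YY^T\prec I$ and $S_2=\mathbb E\,Y^TY\preceq I$. Let $U$ be a deterministic matrix with $N$ rows and orthonormal columns. Suppose that $0<\eta\le1/2$, $d=N+N'$, $u\ge\log(2d)$, and*

$$\|S_1\|\|S_2\|\le1-\eta,\qquad\nu(Y)u^4\le c_1\eta^{18},\qquad\|\mathbb E\,Y^TUU^TY\|\le\eta^4/576 .$$

*Then with probability at least $1-c_2\eta^{-5}de^{-u}$,*

$$I-S_2+Y^T(I-S_1)^{-1}Y\succeq(\eta^2/32)I, \tag{3.7}$$

*and every $\mathbf z\in\operatorname{range}(U)$ satisfies*

$$(1-\eta)\|\mathbf z\|^2\le\min_{\mathbf c}\Big\{\|\mathbf z-Y\mathbf c\|^2_{(I-S_1)^{-1}}+\|\mathbf c\|_{I-S_2}^2\Big\}\le(1+\eta)\|\mathbf z\|^2 . \tag{3.8}$$

*Proof.* Put

$$H=\begin{bmatrix}I-S_1&Y\\Y^T&S_2-I\end{bmatrix},\quad H_\alpha=\begin{bmatrix}0&K_\alpha\\K_\alpha^T&0\end{bmatrix},\quad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad\hat U=\begin{bmatrix}U\\0\end{bmatrix}.$$

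If $H$ is invertible, the lower right block of $H^{-1}$ is minus the inverse of the positive semidefinite matrix on the left of (3.7). The upper left block is the matrix of the quadratic form in the middle of (3.8). It therefore suffices to prove

$$\|H^{-1}\|\le32/\eta^2,\qquad\|\hat U^TH^{-1}\hat U-I\|\le\eta . \tag{3.9}$$

We begin with the free model, identifying a matrix $Z$ with $Z\otimes1$. Let $\mathcal L=\sum_\alpha H_\alpha\otimes L_\alpha$, so that $\mathcal L^*Z\mathcal L=\sum_\alpha H_\alpha ZH_\alpha$. In particular $\mathcal L^*J\mathcal L=\operatorname{diag}(-S_1,S_2)$, and hence

$$H^{\rm free}=J+\mathcal L+\mathcal L^*+\mathcal L^*J\mathcal L=\mathcal T^*J\mathcal T,\qquad\mathcal T=1+J\mathcal L .$$

Since $\mathcal L^*\mathcal L=\operatorname{diag}(S_1,S_2)$, we have $\|J\mathcal L\|\le1$ and

$$\|(J\mathcal L)^2\|^2=\Big\|\operatorname{diag}\Big(\sum_\alpha K_\alpha S_2K_\alpha^T,\ \sum_\alpha K_\alpha^TS_1K_\alpha\Big)\Big\|\le\|S_1\|\|S_2\|\le1-\eta .$$

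The Neumann series gives $\|\mathcal T^{-1}\|\le2/(1-\sqrt{1-\eta})\le4/\eta$. Thus $\|(H^{\rm free})^{-1}\|\le16/\eta^2$.

Let $\mathcal Z=(\mathcal T^*)^{-1}\hat U$. Since $J\hat U=\hat U$, we have $\mathcal Z-\hat U=-(\mathcal T^*)^{-1}\mathcal L^*\hat U$. Moreover,

$$\|\mathcal L^*\hat U\|^2=\|\mathcal L^*\hat U\hat U^T\mathcal L\|=\|\mathbb E\,Y^TUU^TY\| .$$

Therefore $\|\mathcal Z-\hat U\|\le\eta/6$. It follows that

$$\|\hat U^T(H^{\rm free})^{-1}\hat U-I\|=\|\mathcal Z^*J\mathcal Z-\hat U^TJ\hat U\|\le\eta/2$$

and that $\|(H^{\rm free})^{-1}\hat U\|=\|\mathcal T^{-1}J\mathcal Z\|\le8/\eta$.

For real $x$ consider the bordered matrix

$$H(x)=\begin{bmatrix}H&\hat U\\\hat U^T&xI\end{bmatrix}.$$

If $|x-1|\ge\eta$, the Schur complement $x-\hat U^T(H^{\rm free})^{-1}\hat U$ has an inverse of norm at most $2/\eta$. The block inversion formula then gives

$$\|(H(x)^{\rm free})^{-1}\|\le\frac{16}{\eta^2}+\Big(1+\frac{64}{\eta^2}\Big)\frac2\eta\le\frac{140}{\eta^3}.$$

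We now return to the random matrices. Both $H$ and $H(x)$ have order at most $2d$, with $\sigma\le1$ and $v^2\le2\nu(Y)$. For small enough $c_1$, the distance in (3.4) is at most $\eta^3/280$. Let

$$\mathcal X=\{x\in\mathbb R:\ |x|\le32/\eta^2,\ |x-1|\ge\eta\}.$$

Choose $O(\eta^{-5})$ points of $\mathcal X$ so that every point of $\mathcal X$ is at distance less than $\eta^3/280$ from one of them. Apply spectral inclusion to $H$, and to $H(x)$ at the chosen points. With the stated probability, the first inequality in (3.9) holds, and at each chosen point all eigenvalues of $H(x)$ have modulus at least $\eta^3/280$.

On this event $H(x)$ is invertible for every $x\in\mathcal X$, so $\hat U^TH^{-1}\hat U$ has no eigenvalue in $\mathcal X$. Its norm is at most $32/\eta^2$, and the second inequality in (3.9) follows. $\square$

**3.4. Two-sided bounds.** We can now prove the main result.

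**THEOREM 3.3.** *There is an absolute constant $c_0$ with the following property. Assume (2.1), and let $0<\eta,\delta\le1/2$. With probability at least $1-\delta$, for all steps $j$ such that*

$$s\ge c_0\,\eta^{-18}\min\{j,\chi\}\,\log^4\frac{Ns}{\eta\delta}, \tag{3.10}$$

*every system $i=1,\dots,s$ satisfies*

$$(1-\eta)\,\varphi_j\big(\mathbf g^{(i)};(1+\eta)s\big)\le\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A^2\le(1+\eta)\,\varphi_j\big(\mathbf g^{(i)};(1-\eta)s\big), \tag{3.11}$$

*and the average error satisfies*

$$(1-\eta)^2\,\mathcal E_j\big((1+\eta)s\big)\le\frac1s\sum_{i=1}^s\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A^2\le(1+\eta)^2\,\mathcal E_j\big((1-\eta)s\big). \tag{3.12}$$

*Proof.* Let $u=c_3\log(Ns/(\eta\delta))$. Over all $i$ and $j$, we apply Lemma 3.2 and (3.5) at most $O(N^2s)$ times, always with $d\le2Ns$. For a large enough absolute constant $c_3$, the total failure probability is at most $\delta$, and we discard these exceptional events as they arise. We then take $c_0$ large in terms of $c_1$ and $c_3$. Fix $j$ satisfying (3.10). By symmetry, it suffices to prove (3.11) for $i=1$.

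*The upper bound.* Let $\beta=(1-\eta)s$, and use the admissible pair with $V=V^{(m+1)}$. Condition on $\boldsymbol\xi_1$. In (3.2) choose $p$ to minimize $\|\mathbf r\|$, and let $U$ be a unit vector whose span contains $\mathbf r$. Put

$$Y=\sqrt\rho\,[Y_2,\dots,Y_s],\qquad\rho=\frac\beta{s-1}\le1-\frac\eta2 .$$

By (3.1), $S_1=I-D$ and $S_2\preceq\rho I$. Since $U$ is a single vector, Lemma 3.1 gives

$$\|\mathbb E\,Y^TUU^TY\|\le\nu(Y)\le\min\{j,\chi\}/\beta .$$

Thus Lemma 3.2 applies with $\eta/2$ in place of $\eta$. The minimum in (3.2) is at most the one in (3.8) with $\mathbf z=\mathbf r$. Hence

$$\varepsilon_j^{(1)}\le(1+\eta)\min_{p\in\mathbb P_j,\ p(0)=1}\|p(\Lambda)\mathbf g^{(1)}\|^2_{V^{(m+1)}} .$$

The right side decreases with $m$, and the probability bound does not depend on $m$. The inequality therefore holds for all $m$ at once with the same probability bound. Taking the infimum over $m$ proves the upper bound in (3.11).

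*The Krylov space of one column.* Let $\beta=(1+\eta)s$. In the second case of Lemma 2.1 both lower bounds are trivial, so assume (2.5) and take $\Gamma=I$. Apply Lemma 3.2 to $Y_1$ alone, with $1/2$ in place of $\eta$ and any unit vector $U$. Since $S\preceq I/2$, inequality (3.7) gives

$$Y_1^TY_1\succeq I/256 . \tag{3.13}$$

Now let $U$ be an orthonormal basis of the span of $V^{1/2}\mathbf g^{(1)}$ and the columns of $Y_1$. For a unit vector $\mathbf c\in\mathbb R^j$, put $T_{\mathbf c}=\sum_l(\mathbf c)_lT_l$ and $f=\sum_l(\mathbf c)_lf_l$. We claim that, for all such $\mathbf c$,

$$\|U^TT_{\mathbf c}\|_F^2\le2000\,u\min\{j,\chi\}/\beta . \tag{3.14}$$

Since $T_{\mathbf c}T_{\mathbf c}^T\preceq S\preceq I/\beta$, the left side is at most $(j+1)/\beta$.

For the bound involving $\chi$, let $\mathbf y_k=V^{1/2}\mathbf e_k/\sqrt{V_{kk}}$, a deterministic unit vector. By (3.1) and (3.5), $\|Y_1^T\mathbf y_k\|^2\le e^2u/\beta$ for all $k$. By (2.3) and (3.3),

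$$T_{\mathbf c}T_{\mathbf c}^T\preceq\chi\sum_kv_kf(\mu_k)^2\mathbf y_k\mathbf y_k^T,\qquad\sum_kv_kf(\mu_k)^2\le1 .$$

Thus $\|Y_1^TT_{\mathbf c}\|_F^2\le e^2\chi u/\beta$. By (3.13), $UU^T$ is at most $256\,Y_1Y_1^T$ plus an orthogonal projector of rank at most one. Hence $\|U^TT_{\mathbf c}\|_F^2\le(256e^2\chi u+1)/\beta$, which proves (3.14).

*The lower bound.* Condition on a value of $\boldsymbol\xi_1$ for which (3.14) holds, and take $Y=[Y_2,\dots,Y_s]$. Then $S_1=(s-1)S\preceq(1-\eta/2)I$ and $S_2=I$. The matrix $\mathbb E\,Y^TUU^TY$ is block diagonal, and each block has the quadratic form $\mathbf c\mapsto\|U^TT_{\mathbf c}\|_F^2$. By (3.10), (3.14), and Lemma 3.1, Lemma 3.2 applies with $\eta/2$ in place of $\eta$.

Since $D\preceq I-S_1$, minimizing first over $\mathbf c_2,\dots,\mathbf c_s$ in (3.2) and using (3.8) gives

$$\varepsilon_j^{(1)}\ge(1-\eta)\min_{\mathbf c_1}\|V^{1/2}\mathbf g^{(1)}-Y_1\mathbf c_1\|^2=(1-\eta)\,\varphi_j(\mathbf g^{(1)};\beta).$$

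*The average.* For either value $\beta=(1\pm\eta)s$, let $V$ be the effective metric and let $p$ attain $\mathcal E=\mathcal E_j(\beta)$. Put $T_0=V^{1/2}p(\Lambda)F$ and $\mathbf r_i=T_0\boldsymbol\xi_i$. The average of the $\|\mathbf r_i\|^2$ has mean $\|T_0\|_F^2=\mathcal E$ and variance at most $2\mathcal E^2/s$. By (3.5), it lies within $\eta\mathcal E/2$ of $\mathcal E$. Since $\varphi_j(\mathbf g^{(i)};\beta)\le\|\mathbf r_i\|^2$, the upper bound in (3.12) follows.

For $\beta=(1+\eta)s$, inequality (3.13) for $Y_i$ gives

$$\varphi_j(\mathbf g^{(i)};\beta)=\min_{\mathbf c}\|\mathbf r_i-Y_i\mathbf c\|^2\ge\|\mathbf r_i\|^2-256\|Y_i^T\mathbf r_i\|^2 .$$

The $l$th entry of $Y_i^T\mathbf r_i$ is $\boldsymbol\xi_i^TT_l^TT_0\boldsymbol\xi_i$. Its mean $\langle f_l,p\rangle_V$ vanishes by the optimality of $p$. Therefore

$$\mathbb E\|Y_i^T\mathbf r_i\|^2\le2\sum_l\|T_l^TT_0\|_F^2=2\operatorname{tr}(T_0^TST_0)\le2\mathcal E/\beta .$$

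By (3.5), $256\|Y_i^T\mathbf r_i\|^2\le512e^2u^2\mathcal E/\beta\le\eta\mathcal E/2$ for all $i$. The average of the $\varphi_j(\mathbf g^{(i)};\beta)$ is thus at least $(1-\eta)\mathcal E$, and the lower bound in (3.12) follows from (3.11). $\square$

For fixed $\eta$ and $\delta$, the theorem covers a number of steps of order $s/\log^4(Ns)$ for every $A$, $M$, and $W$. If $\chi$ is bounded and $s$ is a large enough multiple of $\log^4(Ns)$, it covers the entire convergence history.

**3.5. An upper bound for all steps.** When both $j$ and $\chi$ are large, the same metric still bounds the error from above, with a smaller effective block size.

**THEOREM 3.4.** *Assume (2.1). Let $0<\delta<1$, and suppose that*

$$\beta:=\frac{s}{24\log(N^2/\delta)}\ge1 .$$

*With probability at least $1-\delta$, for all $i$ and $j$,*

$$\|\mathbf x_j^{(i)}-\mathbf x_*^{(i)}\|_A^2\le2\,\varphi_j(\mathbf g^{(i)};\beta).$$

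*The right side has expectation at most $2\mathcal E_j(\beta)$.*

*Proof.* Fix $j$ and an admissible pair with $V=V^{(m+1)}$. Write $Y_a=\sum_\alpha\xi_\alpha K_\alpha$. Expanding the fourth moments gives

$$\mathbb E(Y_aY_a^T)^2=S^2+\sum_\alpha K_\alpha\Gamma K_\alpha^T+\sum_{\alpha,\alpha'}K_\alpha K_{\alpha'}^TK_\alpha K_{\alpha'}^T-(3-\mathbb E\xi_1^4)\sum_\alpha(K_\alpha K_\alpha^T)^2 .$$

Each of the first two terms is at most $S$. The quadratic form of the third at $\mathbf y$ is

$$\sum_{\alpha,\alpha'}(K_{\alpha'}K_\alpha^T\mathbf y)^T(K_\alpha K_{\alpha'}^T\mathbf y)\le\sum_{\alpha,\alpha'}\|K_{\alpha'}K_\alpha^T\mathbf y\|^2\le\mathbf y^TS\mathbf y .$$

Since $\mathbb E\xi_1^4\le3$, we obtain $\mathbb E(Y_aY_a^T)^2\preceq3S$.

Let $Z_a=(\beta/s)Y_aY_a^T\succeq0$. Then $\sum_a\mathbb EZ_a=I-D$ and $\sum_a\mathbb EZ_a^2\preceq(3\beta/s)I$. Also,

$$\log\mathbb E\,e^{-\theta Z_a}\preceq\mathbb E\,e^{-\theta Z_a}-I\preceq-\theta\,\mathbb EZ_a+\tfrac12\theta^2\,\mathbb EZ_a^2 .$$

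Apply (3.6) to $-Z_1,\dots,-Z_s$ and the constant matrix $I-D$, with $x=1/2$ and $\theta=s/(6\beta)$. Except with probability $Ne^{-s/(24\beta)}=\delta/N$, we have $D+\sum_aZ_a\succeq I/2$. On this event, for all $i$ and all $p$ in (3.2),

$$\varepsilon_j^{(i)}\le\min_{\mathbf c_1,\dots,\mathbf c_s}\Big\{\Big\|\mathbf r-\sum_aY_a\mathbf c_a\Big\|^2_{D^{-1}}+\frac s\beta\sum_a\|\mathbf c_a\|^2\Big\}=\mathbf r^T\Big(D+\sum_aZ_a\Big)^{-1}\mathbf r\le2\|\mathbf r\|^2 .$$

Minimize over $p$, pass to the limit in $m$ as in the preceding proof, and take a union bound over $j\le N$. $\square$

**3.6. Extreme eigenvalues.** We now bound $\mathcal E_j(\beta)$ in the form (1.1). For single-vector CG, discarding an extreme eigenvalue costs one degree of the polynomial, and at the lower end also a factor as large as the condition number [1]. In the effective metric this price is paid once for every $\beta$ eigenvalues, regardless of their gaps or multiplicities.

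**THEOREM 3.5.** *Let $\tau>0$, and consider either of the following cases:*

(a) *$\mathcal O=\{k:\mu_k<\tau\}$ and $\kappa_*=\mu_N/\mu_1$;*

(b) *$\mathcal O=\{k:\mu_k>\tau\}$ and $\kappa_*=1$.*

*Suppose that $r=|\mathcal O|$ satisfies $1\le r<N$. Let $\beta>0$, and let $m$ be an integer with $0\le m<j$ and $\theta:=r/((m+1)\beta)<1$. Then*

$$\mathcal E_j(\beta)\le\frac{2\chi\,\kappa_*^{2m+2}}{1-\theta}\ \min_{q\in\mathbb P_{j-m-1},\ q(0)=1}\ \max_{k\notin\mathcal O}q(\mu_k)^2\cdot\mathcal E_0 .$$

*Proof.* We may assume (2.5). Put $\omega_k=\Sigma_{kk}/\mu_k$. Then $\sum_k\omega_k=\mathcal E_0$, and $v_k\le\omega_k$ because $V\preceq\Lambda^{-1}$.

Fix $q$. The polynomials $xq(x)h(x)$ with $h\in\mathbb P_m$ form a subspace of $\mathbb F_j$ of dimension $m+1$. Choose the orthonormal basis of $\mathbb F_j$ so that $f_1,\dots,f_{m+1}$ span this subspace. Let $\Pi$ be the orthogonal projector onto the span of the vectors $V^{1/2}\mathbf e_k$, $k\in\mathcal O$. By (3.1),

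$$\sum_{l\le m+1}\|\Pi T_l\|_F^2\le\operatorname{tr}(\Pi S)\le r/\beta .$$

Hence some $f=f_l=xqh$ satisfies $\|(I-\Pi)T_l\|_F^2\ge1-\theta$. The matrix $(I-\Pi)V^{1/2}$ annihilates the coordinates in $\mathcal O$, and $V\preceq\Lambda^{-1}$. Therefore $\|(I-\Pi)T_l\|_F^2\le\sum_{k\notin\mathcal O}\omega_kf(\mu_k)^2$. Since $\langle f,f\rangle_V=1$, inequality (3.3) now gives

$$\sum_{k\in\mathcal O}v_kf(\mu_k)^2\le\frac1{1-\theta}\sum_{k\notin\mathcal O}\omega_kf(\mu_k)^2 . \tag{3.15}$$

We next move the zeros of $h$. Let $\mathbb D$ be the closed disk with diameter $[\mu_1,\tau]$ in case (a), and the half-plane $\operatorname{Re}z\ge\tau$ in case (b). It contains the $\mu_k$ with $k\in\mathcal O$, and its interior contains none of the others. For a zero $z\notin\mathbb D$ of $h$, let $z'$ be its mirror image in $\partial\mathbb D$. The ratio $|x-z'|/|x-z|$ has a constant value $c_z>0$ on $\partial\mathbb D$, and it is smaller inside and larger outside.

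Replacing the factor $x-z$ by $(x-z')/c_z$ therefore does not increase $|f(\mu_k)|$ for $k\in\mathcal O$ and does not decrease it for $k\notin\mathcal O$. Doing this for every such zero keeps $h$ real and preserves (3.15). We may thus assume that all zeros of $h$ lie in $\mathbb D$. Since $0\notin\mathbb D$, we may also normalize so that $h(0)=1$.

For $z\in\mathbb D$ and $k\notin\mathcal O$ we have $|1-\mu_k/z|\le\kappa_*$. Indeed, in case (a), $|z-\mu_k|\le\mu_k$ and $|z|\ge\mu_1$. In case (b), $|z-\mu_k|\le|z|$. Thus $|h(\mu_k)|\le\kappa_*^m$ for $k\notin\mathcal O$.

Finally let $p=qh$, so that $f=xp$. Since $\mu_k/\mu_{k'}\le\kappa_*$ for $k\notin\mathcal O$ and $k'\in\mathcal O$, inequalities (3.3) and (3.15) give

$$\mathcal E_j(\beta)\le\chi\sum_kv_kp(\mu_k)^2\le\chi\Big(1+\frac{\kappa_*^2}{1-\theta}\Big)\sum_{k\notin\mathcal O}\omega_kp(\mu_k)^2 .$$

Inserting the bound on $h$ proves the theorem. $\square$

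The theorem is to be used with $\beta=(1-\eta)s$ under (3.10), and otherwise with the $\beta$ of Theorem 3.4. Case (a) with $m=0$ has the form of (1.1), for $r<\beta$ and with one degree less, and its constant is explicit and independent of $j$. Larger values of $m$ replace $\lambda_{t+s}$ in (1.1) by $\lambda_{t+r+1}$ for $r<(m+1)\beta$. In case (b) the sizes of the discarded eigenvalues do not enter the multiplicative constant.

**COROLLARY 3.6.** *In case (b) of Theorem 3.5, let $m=\lfloor r/\beta\rfloor+1$ and $\kappa=\tau/\mu_1$. Then for $j>m+1$,*

$$\mathcal E_j(\beta)\le8\chi(m+1)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(j-m-1)}\mathcal E_0 .$$

*Proof.* Here $\theta<m/(m+1)$. Take $q$ to be the normalized Chebyshev polynomial for $[\mu_1,\tau]$, or $1-x/\mu_1$ if $\tau=\mu_1$. $\square$

Thus $r$ large eigenvalues delay the Chebyshev rate by at most $r/\beta+2$ steps, apart from the displayed prefactor. Unlike the bound in [8, Theorem 4.3], this involves no gap.

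**4. Practical issues.** We comment on the hypotheses of the theorems.

**4.1. The size of $\chi$.** Three situations keep $\chi$ small, as one checks from the formula for $F$.

1. If $B_0B_0^T=A$, as for samples of a Gaussian process with covariance $A$, then $\Sigma=\Lambda$. Thus $\chi=1$ for every $M$ and $W$.
2. If $B_0B_0^T=M^{-1}$ and $\operatorname{range}(W)$ is invariant under $MA$, then $\Sigma=I$ and $\chi=1$.
3. Let $B$ and $\Xi'$ be independent Rademacher matrices, and take $X_{-1}=\gamma M^{1/2}\Xi'$ with $\gamma\ge\|A^{-1}M^{-1/2}\|$. Then (2.1) holds with $B_0=[I,\,-\gamma AM^{1/2}]$, and $\gamma^2\Lambda^2\preceq\Sigma\preceq2\gamma^2\Lambda^2$. Thus $\chi=2$ is valid for every $M$ and $W$, at the cost of increasing $\mathcal E_0$ by $\gamma^2\operatorname{tr}\Lambda$.

**4.2. Additional right-hand sides.** In likelihood estimation a data vector is solved together with the random vectors. Appending a column can only decrease the other errors. The proofs of the upper bound in (3.11) and of Theorem 3.4 also apply to a deterministic column appended to the block, with $\mathbf g=Q^TM^{1/2}\mathbf r_0$ formed from its initial residual $\mathbf r_0$. The lower bounds have been proved only for the purely random block (2.1).

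**4.3. Constants.** We have not computed $c_0$ or optimized the exponents in (3.10), so Theorem 3.3 does not certify a particular moderate block size. The constants in Theorems 3.4 and 3.5 are explicit. Rounding errors are not covered by any of the results.

**5. Conclusion.** For Rademacher or Gaussian right-hand sides satisfying (3.10), the effective metric determines the error of the deflated block CG algorithm from above and below, up to small relative changes in the constant and the block size. With a logarithmically smaller block size, it bounds the error from above at every step, for any preconditioner and deflation subspace. In the resulting bounds, the number of discarded eigenvalues can grow in proportion to the number of steps. We do not know whether the factor $\min\{j,\chi\}$ in (3.10) can be removed.
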